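# A rapidly mixing, stochastically monotone chain whose update functions all coalesce exponentially slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupling from the past (CFTP) is as fast as mixing, up to a logarithmic factor, when the chain is driven by an order-preserving update function. We show that this can fail exponentially if the chain is only stochastically monotone. We construct a reversible, stochastically monotone Metropolis-Hastings chain on the subsets of $n$ sites, with uniform equilibrium, in which any two ordered states can be coupled in $O(n\log n)$ steps. Yet every one-step update function, monotone or not, needs $e^{cn}$ steps to coalesce. So does every pair of sandwiching processes which is valid for all intermediate states, and slowing the chain down does not help. The chain uses global permutations of the sites as well as births, deaths and shifts.

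We then look beyond CFTP. For a reversible, stochastically monotone chain with a positive, locally stable equilibrium density, a variant of Fill's algorithm samples perfectly at the cost of mixing, with no maximal state or dominating process. Without reversibility, any perfect sampler which reads the transition matrix may have to read a positive fraction of its rows.

**Keywords:** COUPLING FROM THE PAST (CFTP); FILL'S ALGORITHM; LOCAL STABILITY; METROPOLIS-HASTINGS; PERFECT SIMULATION; REALIZABLE MONOTONICITY; STOCHASTIC MONOTONICITY; STOCHASTIC RECURSIVE SEQUENCE.

**AMS Subject Classification:** 60J10, 60E15, 65C05, 60G55

## 1 Introduction

Much of the success of perfect simulation rests on a theorem of Propp and Wilson [22]. Suppose that a Markov chain on a finite partially ordered set, with least and greatest elements, is generated by independent order-preserving random maps. Then CFTP need follow only two trajectories. Its expected running time exceeds the mixing time by a factor which is at most logarithmic in the height of the order.

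The hypothesis is called *realizable monotonicity*. What one can usually check from transition probabilities is the weaker property of *stochastic monotonicity*: each ordered pair of states, taken on its own, can be moved so as to stay ordered. Kendall and Møller [18, §5.4] met the difference in designing a perfect Metropolis-Hastings sampler for point processes. They observed that one cannot always choose the point which is to die consistently across all sub-populations. Their own sampler constructs the choices only for the sandwiching processes which need them. This raises the question whether the difference is merely a matter of implementation. Can one always recover efficient CFTP by slowing the chain down, by choosing the coupling as the sandwich evolves, or by tolerating some violations of the order?

Earlier work concerns when the two notions coincide. Fill and Machida [13] proved that they agree for all chains on a finite partially ordered set exactly when its cover graph has no cycles. Dai Pra, Louis and Minelli [6] showed that they can also differ in continuous time. These results exclude monotone maps, but say nothing about the speed of other maps.

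Other known obstructions are of a different kind. In [5, 19] it is the Markovian coupling of pairs which is inefficient. Dobrow and Fill [9] compare CFTP with Fill's algorithm for a given update function, and Grimmett and Holmes [17] study update functions which fail to coalesce. Ding, Liu, Yin and Zhou [8] find a barrier for a class of bounding chains for graph colourings. We know of no earlier superpolynomial lower bound which applies to all update functions of a rapidly mixing, stochastically monotone chain.

Our main result, Theorem 3.4, shows that all three remedies can fail together. It gives a reversible, stochastically monotone chain on the subsets of $n$ sites whose ordered pairs couple in $O(n\log n)$ steps. Every one-step update function takes exponentially long to coalesce, as does every sandwich which is valid for all the states it encloses. The same holds for every slowed version of the chain.

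The mechanism is as follows. A move on four sites is stochastically monotone, but any attempt to apply it to all states at once occasionally turns one disagreement into three. An update function could avoid this for particular pairs of states. We therefore add random permutations of the sites, drawn from a list. The list is long enough to prevent the update function from favouring the pairs which actually occur. It is also sparse enough that two nearby states must use the same permutation or be thrown far apart. Disagreements then multiply faster than births and deaths can remove them.

In §2 we give definitions, and show that for single births and deaths the price of realizability is only polynomial. In §3 we construct the chain and state the main theorem, whose lower bounds are proved in §4 and §5. In §6 we ask what can be done without CFTP, and find that the answer depends on reversibility. Limitations are discussed in §7.

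## 2 Stochastic and realizable monotonicity

Until §6, $S$ is a set of $n$ sites and $\Omega$ is the set of patterns $x\subseteq S$, ordered by inclusion. We write $\#x$ for cardinality and $d(x,y)=\#(x\triangle y)$. For two distributions, $\mu\preceq\mu'$ means that they have an ordered coupling. This relation is transitive and is preserved by mixtures.

A kernel $P$ is *stochastically monotone* if $P(y,\cdot)\preceq P(x,\cdot)$ whenever $y\subseteq x$. An *update function* for $P$ is a random map $F:\Omega\to\Omega$ such that $F(x)$ has law $P(x,\cdot)$ for each $x$. Independent copies $F_1,F_2,\ldots$ generate a *stochastic recursive sequence* $X_t=F_t(X_{t-1})$. The kernel is *realizably monotone* if it has an update function which almost surely preserves order. Its *slowed* versions are
$$P_\theta=(1-\theta)I+\theta P,\qquad 0<\theta\le1 .$$

Practical CFTP follows bounds rather than all trajectories, and the coupling may depend on those bounds. A *sandwich* for a kernel $P$ with equilibrium $\pi$ consists of a filtration $(\mathcal F_t)$, adapted patterns $L_t\subseteq U_t$, and $\mathcal F_t$-measurable maps $F_t$. Whenever $L_{t-1}\subseteq x\subseteq U_{t-1}$ we require
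$$\mathbf P[F_t(x)\in\cdot\mid\mathcal F_{t-1}]=P(x,\cdot),\qquad L_t\subseteq F_t(x)\subseteq U_t. \tag{2.1}$$
Initially $L_0=\emptyset$, and $U_0$ contains an $\mathcal F_0$-measurable pattern $X_0$ of law $\pi$. Thus $U_0$ may be $S$, or the state of a stationary dominating process. The maps may depend on the whole past, and neither bound need be a Markov chain.

We first quantify the difficulty with death candidates noticed in [18].

**Proposition 2.1 (Single births and deaths):** *Let $n\ge2$, and consider stochastically monotone kernels $P$ on $\Omega$ which add or delete at most one point at each step. For all of them $P_{1/(2n)}$ is realizably monotone. For some of them $P_\theta$ is realizably monotone only if $\theta\le\lceil2\log_2n\rceil^2/n$.*

**Proof:** Apply stochastic monotonicity to the event that site $i$ is occupied. It shows that the birth probability $b_i(x)$ increases with $x\not\ni i$, and that the death probability $d_i(x)$ decreases with $x\ni i$. Choose a site $i$, a type (birth or death) and a mark in $[0,1]$, all uniformly. Perform the transition if the mark is below $b_i(x)$, respectively $d_i(x)$. This is a monotone update function for $P_{1/(2n)}$.

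For the second assertion put $k=\lceil2\log_2n\rceil$. By [10] there is a graph on $S$ with no clique or independent set of more than $k$ vertices. Let $N_i$ consist of $i$ and its neighbours. Allow no births, and put $d_i(x)=1/k$ if $i\in x\subseteq N_i$, and $d_i(x)=0$ otherwise. The sites with $d_i(x)>0$ form a clique, so this defines a kernel. It is stochastically monotone, since a death in a pattern can be made to force the same death in a given sub-pattern.

Let $F$ be a monotone update function for $P_\theta$. The set $\{i:i\notin F(N_i)\}$ has expected size $n\theta/k$. If it contained adjacent sites $i,j$, then $F(\{i,j\})$ would be empty, which is impossible. So it is an independent set, and $n\theta/k\le k$. □

For such chains, therefore, slowing down restores the theorem of Propp and Wilson at polynomial cost. This ceases to work once points can move.

## 3 A monotone Metropolis-Hastings chain

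Let $n=4r$, and divide $S$ into $r$ cells, each with sites labelled $1,2,3,4$. We write $x_b$ for the content of cell $b$, and abbreviate $\{1,2\}$ to $12$, and so on. Throughout §§3–5, $\rho\le1/200$ is a sufficiently small absolute constant, $\delta=\rho^3$, and $n$ is sufficiently large in terms of $\rho$.

### 3.1 Moves within a cell

Define a kernel $G$ on the subsets of $\{1,2,3,4\}$ as follows.

- The empty and full sets stay fixed.
- A set of size 1 or 3 moves to one of the other three sets of that size, chosen uniformly.
- A set of size 2 stays fixed with probability $1/3$. With probability $1/6$ each, it moves to one of the four sets of size 2 which meet it in one point.

The kernel is symmetric, preserves cardinality and shifts at most one point. Monotone couplings for conservative moves of this general kind are studied in [16].

**Lemma 3.1:** *The kernel $G$ is stochastically monotone. However, let $0<\varepsilon\le1$, and let $f$ be a random map on $\mathcal D=\{1,12,13,123\}$ such that each $f(s)$ has law $G_\varepsilon(s,\cdot)$. Then $f$ fails to preserve order with probability at least $\varepsilon/30$.*

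**Proof:** For the first assertion it suffices to treat pairs differing in one site. Pairs involving the empty or full set are trivial. By permutation and complementation the others reduce to $(1,12)$. Move this pair to $(2,12)$ with probability $1/3$, and to each of $(3,13)$, $(3,23)$, $(4,14)$, $(4,24)$ with probability $1/6$.

For the second assertion, write square brackets for indicators and set
$$\begin{aligned}Z={}&\big([4\in f(12)]-[4\in f(1)]\big)+\big([2\notin f(12)]-[2\notin f(123)]\big)\\&+\big([1\notin f(13)]-[1\notin f(123)]\big)+\big([3\notin f(13)]-[3\notin f(123)]\big).\end{aligned}$$
Each of the eight events has probability $\varepsilon/3$, so $\mathbf EZ=0$.

If $f$ preserves order then all four differences are nonnegative. Suppose in addition that they all vanish and that $f(12)=14$. The first two give $f(1)=4$ and $f(123)=134$. The last two then give $f(13)=13$, contradicting $f(1)\subseteq f(13)$. Since always $Z\ge-4$, we have
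$$Z\ \ge\ [f(12)=14]-5\,[f\text{ does not preserve order}].$$
Take expectations, noting that $\mathbf P[f(12)=14]=\varepsilon/6$. □

### 3.2 Relabelling the sites

Put $\gamma=10^{-5}$ and $N=\lceil e^{\gamma n}\rceil$. Given permutations $\sigma_1,\ldots,\sigma_N$ of $S$, call the $2N$ symbols $\sigma_i^{\pm1}$ *letters*. Words in the letters act on patterns. A word is *reduced* if no letter is adjacent to its formal inverse.

Call $x$ *balanced* if $n/3\le\#x\le2n/3$. Call it *rigid* if it is balanced and
$$d(x,ux)>n/24\quad\text{for every nonempty reduced word }u\text{ of length at most }4. \tag{3.1}$$

For a function $\Phi$ on $\Omega^2$, let $A\Phi(x,y)$ be the average of $\Phi(\sigma x,\sigma y)$ over the letters $\sigma$. Let $\Pi\Phi(x,y)$ be the corresponding average over all $n!$ permutations.

**Lemma 3.2:** *The permutations can be chosen so that the proportion of patterns which are not rigid is at most $e^{-\gamma n}$, and $\|A-\Pi\|\le N^{-1/4}$ on $\ell^2(\Omega^2)$.*

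**Proof:** Choose them independently and uniformly. We show that each property holds with probability tending to 1, by standard arguments for random permutations [2, 4].

Fix a word $u$ as in Eq. (3.1), and follow one site through its letters, exposing values as they are needed. Until a site is repeated, each step exposes a new value, because $u$ is reduced. Hence the site is fixed by $u$ with probability at most $16/(n-3)$, and $u$ has at most 17 fixed points on average.

Composing one $\sigma_i$ with a transposition changes $u$ at no more than 8 sites. Exposing the relevant permutations value by value therefore gives a martingale for the number of fixed points, with at most $4n$ increments, each bounded by 8 (as in [20]). By Azuma's inequality, $u$ fixes more than $n/2$ sites with probability at most $e^{-n/8192}$.

Otherwise there are at least $n/6$ disjoint pairs $\{i,u(i)\}$ of distinct sites. For a uniform pattern $x$, these independently contribute a site to $x\triangle ux$ with probability $1/2$ each. By Hoeffding's inequality, $d(x,ux)\le n/24$ with probability at most $e^{-n/48}$.

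There are at most $(2N+1)^4$ words, and $x$ is unbalanced with probability at most $2e^{-n/18}$. So the expected proportion of patterns which are not rigid is at most $e^{-2\gamma n}$. Markov's inequality gives the first property.

Next, let $T_i$ be the operator by which $\sigma_i$ acts on $\ell^2(\Omega^2)$. Then $A-\Pi$ is the average of the $N$ operators $\frac12(T_i+T_i^{-1})-\Pi$. These are independent and symmetric, with mean zero and norm at most 1. Expand the trace of $(A-\Pi)^q$ for even $q$. A term has mean zero if some index occurs in it exactly once, and there are at most $q^qN^{q/2}$ other terms. Hence
$$\mathbf P\big[\|A-\Pi\|>N^{-1/4}\big]\le N^{q/4}\,\mathbf E\operatorname{tr}(A-\Pi)^q\le4^nq^qN^{-q/4}.$$
This tends to zero for $q=8/\gamma$. □

Fix such permutations. Take $\rho$ small enough that the number $V$ of patterns in a ball of radius $2\rho n$ is at most $e^{\gamma n/8}$.

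Given $\Phi:\Omega^2\to[0,2]$ and $\eta>0$, call $x$ *exceptional* if it is not rigid, or if there are $y,z$ with
$$d(x,y)\le2\rho n,\qquad d(y,z)\le2\rho n,\qquad|A\Phi(y,z)-\Pi\Phi(y,z)|>\eta .$$

**Lemma 3.3:** *For every such $\Phi$ and every $\eta\le1$, the proportion of exceptional patterns is at most $5\eta^{-2}e^{-\gamma n/4}$.*

**Proof:** Permutations preserve distance, so we may set $\Phi=0$ on pairs more than $2\rho n$ apart. Then $\|\Phi\|^2\le4\cdot2^nV$. By Lemma 3.2, at most $4\eta^{-2}N^{-1/2}2^nV$ pairs $(y,z)$ have a deviation exceeding $\eta$. Each accounts for at most $V$ patterns $x$. Now add the patterns which are not rigid. □

### 3.3 The chain

One step of our kernel $P$ makes one of the following *moves*:

- with probability $1/2$, **relabel**: apply a uniformly chosen letter;
- with probability $(1-\delta)/2$, make a **cell move**: apply $G$ in a uniformly chosen cell;
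- with probability $\delta/2$, **refresh**: choose a site uniformly, and let a fair coin decide whether it is occupied.

This kernel is symmetric. It is therefore a Metropolis-Hastings kernel for the uniform distribution $\pi$ on $\Omega$, with every proposal accepted.

**Theorem 3.4 (Exponential failure of CFTP):** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large multiples $n$ of 4 and all $0<\theta\le1$.*

*(a) The kernel $P$ is reversible and stochastically monotone. Two copies started from ordered states have an order-preserving Markovian coupling under which they differ at time $t$ with probability at most $ne^{-\delta t/(2n)}$.*

*(b) Let $X$ and $Y$ be driven by the same sequence of independent copies of any update function for $P_\theta$. Let $Y_0$ be any fixed pattern, and let $X_0$ have law $\pi$, independently of the maps. Then*
$$\mathbf P\big[X_t=Y_t\text{ for some }t\le e^{cn}/\theta\big]\le e^{-cn}.$$

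*(c) Every sandwich for $P_\theta$ satisfies*
$$\mathbf P\big[L_t=U_t\text{ for some }t\le e^{cn}/\theta\big]\le e^{-cn}.$$

**Proof of (a):** Use the same type of move, letter, cell, site and coin in both copies, and couple cell moves by Lemma 3.1. Only refreshing changes the difference in cardinality. Its expectation is multiplied by $1-\delta/(2n)$ at each step. □

Since every state can be compared with $\emptyset$, the mixing time is $O(n\log n)$.

**Remark 3.5:** Part (b) does not depend on how coalescence is detected. Apply it to two independent uniform starting states, and use the Cauchy-Schwarz inequality. It follows that any prediction of a stationary $X_T$ from the maps $F_1,\ldots,F_T$ is correct with probability at most $e^{-cn/2}$, for $T\le e^{cn}/\theta$.

**Remark 3.6:** Lemma 3.2 used only $q$-wise independence of the $\sigma_i$. A uniform permutation can be encoded by independent uniform digits in prime fields. Each digit can be made $q$-wise independent in $i$ by using a random polynomial of degree less than $q$ over an extension field. Thus $P$ can be chosen to have a description of polynomial length, from which a step can be simulated in polynomial time.

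We make two preparations for the proofs of (b) and (c). First, a map specifies the result of a move and not the move itself. Using fresh randomness, we attach to each $x$ a move drawn from its conditional law given $F_t(x)$. Given the past, this move has the law described above, scaled by $\theta$. With the remaining probability $1-\theta$ we say that $x$ *holds*. Two patterns are *mismatched* at a step if at least one is relabelled and they do not receive the same letter.

Second, a stationary chain is uniformly distributed after a step at which it does not hold. By Lemma 3.3,
$$\mathbf P[X_t\text{ is exceptional for some }t\le T]\le(1+\theta T)\,5\eta^{-2}e^{-\gamma n/4}. \tag{3.2}$$

## 4 Coalescence of stochastic recursive sequences

Fix an update function for $P_\theta$. Call a pair $(x,y)$ *critical* if $x$ is balanced and $\rho n\le d(x,y)\le2\rho n$. This property is invariant under permutations of the sites.

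### 4.1 Disagreements multiply on average

Call a cell *double* if $x$ and $y$ differ there in at least two sites. Let $h(x,y)$ be $\delta$ plus the proportion of double cells. Call a step *risky* if either pattern refreshes, or makes a cell move in a double cell. Then
$$\mathbf P[\text{risky}]\le\theta h(x,y),\qquad\Pi h\le\delta+6(2\rho)^2\le25\rho^2\ \text{ on critical pairs}. \tag{4.1}$$
A step which is not risky and involves no relabelling cannot reduce the distance within any cell. Indeed cell moves preserve cardinality, so they cannot remove a single disagreement.

Call a step *damaging* if $x$ is not relabelled, and either $y$ is relabelled or the distance increases. Let $p(x,y)$ be the probability of this.

**Lemma 4.1:** *On critical pairs, $\Pi p\ge10^{-5}\theta\rho$.*

**Proof:** Let $(x,y)$ be uniform on the orbit of a critical pair under all permutations, independently of the moves. Put
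$$n_{11}=\#(x\cap y),\qquad n_{10}=\#(x\setminus y),\qquad n_{01}=\#(y\setminus x).$$
Suppose that $n_{01}\ge\rho n/2$. The case $n_{10}\ge\rho n/2$ is the same, with $x$ and $y$ interchanged in the definition of a spoilt cell below.

For a pattern $z$, let $g_b(z)$ be the new content of cell $b$ if $z$ makes a cell move there, and let $g_b(z)=z_b$ otherwise. Then
$$g_b(z)\text{ has law }G_\varepsilon(z_b,\cdot),\qquad\varepsilon=\theta(1-\delta)/(2r). \tag{4.2}$$
Call cell $b$ *spoilt* if $x_b\subseteq y_b$ and $\#(y_b\setminus x_b)\le1$, but $g_b(x)\not\subseteq g_b(y)$. In that case $g_b(x)$ and $g_b(y)$ are further apart than $x_b$ and $y_b$.

We cannot apply Lemma 3.1 directly, since $g_b$ may depend on the whole pattern. Instead we embed $\mathcal D$ in the orbit. List the sites outside $b$ in uniformly random order. Let $C$ consist of the first $n_{10}$, and let $I_j$ consist of the next $j$. For $s\in\mathcal D$, regarded as a subset of cell $b$, put
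$$x^s=s\cup C\cup I_{n_{11}-\#s},\qquad y^s=s\cup I_{n_{11}+n_{01}-\#s}.$$
There are eight pairs $s\subseteq s'$ in $\mathcal D$ with $\#(s'\setminus s)\le1$. For each of them $(x^s,y^{s'})$ has the counts $n_{11},n_{10},n_{01}$. By symmetry it has the law of $(x,y)$ conditioned on $(x_b,y_b)=(s,s')$.

Put $f(s)=g_b(x^s)$. Suppose that $b$ is spoilt for none of these eight pairs. The four pairs with $s=s'$ give $f(s)=g_b(y^s)$, and the other four then show that $f$ preserves order. By Lemma 3.1,
$$\sum_{(s,s')}\mathbf P\big[b\text{ is spoilt}\mid(x_b,y_b)=(s,s')\big]\ge\varepsilon/30 .$$

More than $n/4+3$ sites lie in both patterns, and more than $n/4+3$ lie in neither. So each of the eight conditioning events has probability at least $\rho/128$. At most two cells are spoilt in a step, since each needs a cell move. Summing over $b$ gives
$$\mathbf P[\text{some cell is spoilt}]\ge\frac r2\cdot\frac\rho{128}\cdot\frac\varepsilon{30}\ge\frac{\theta\rho}{30720}.$$

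If some cell is spoilt then one of the patterns makes a cell move. So either the step is risky, or exactly one pattern is relabelled, or neither is relabelled and the distance increases. The two patterns have the same chance of being relabelled. Hence "only $x$ is relabelled" and "only $y$ is relabelled" are equally likely. By Eq. (4.1), the probability displayed above is therefore at most $25\theta\rho^2+2\Pi p$. The lemma follows for small $\rho$. □

### 4.2 The interval between relabellings

Run $(X,Y)$ from $(x,y)$ and write $D_t=d(X_t,Y_t)$. Let $\zeta\ge1$ be the first step at which $X$ is relabelled. With $\beta=1/100$, define
$$\Phi(x,y)=\mathbf E\big[e^{-\beta(D_{\zeta-1}-D_0)};\ Y\text{ is not relabelled before step }\zeta\big].$$

**Lemma 4.2:** *We have $1/4\le\Phi\le2$. Moreover $\Pi\Phi\le1-\eta$ on critical pairs, where $\eta>0$ depends only on $\rho$.*

**Proof:** Call a step *active* unless both patterns hold. A step is active with probability between $\theta$ and $2\theta$. So each active step relabels $X$ with conditional probability at least $1/4$. The number $J$ of active steps before $\zeta$ therefore satisfies $\mathbf P[J\ge j]\le(3/4)^j$. A step without relabelling changes the distance by at most 4, whence
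$$1/4\le\mathbf P[J=0]\le\Phi\le\mathbf Ee^{4\beta J}\le2 .$$

Let $E$ be the event that the first active step is damaging, so that $\mathbf P[E]\ge p/(2\theta)$. Let $H$ be the event that the distance decreases at some step before either pattern has been relabelled. The random variable defining $\Phi$ is at most
$$1-(1-e^{-\beta})[E]+e^{4\beta J}[H].$$

After $i$ active steps without relabelling, $h$ has increased by at most $2i/r$. By Eq. (4.1), the next active step is risky with conditional probability at most $h(x,y)+2i/r$. Summing over the active step at which the decrease occurs,
$$\mathbf E[e^{4\beta J};H]\le\sum_{i\ge0}(3/4)^i\,(h+2i/r)\,2e^{4\beta(i+1)}\le C_0(h+1/r),$$
where $C_0$ is an absolute constant. Now average, using Lemma 4.1 and Eq. (4.1):
$$\Pi\Phi\le1-\tfrac12(1-e^{-\beta})10^{-5}\rho+C_0(25\rho^2+1/r).$$
This gives the result when $\rho$ is small and $n$ is large. □

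### 4.3 Proof of Theorem 3.4(b)

Define exceptional patterns using this $\Phi$ and $\eta$. We show that the distance can neither jump over the interval $[\rho n,2\rho n]$ nor drift across it.

*Jumps.* Let $x$ be rigid and let $y$ be arbitrary. Suppose that they are mismatched and land within distance $2\rho n$ of each other. Let $\alpha\ne\alpha'$ be their letters, using the empty word for a pattern which is not relabelled. Then $u=(\alpha')^{-1}\alpha$ is a nonempty reduced word and
$$d(ux,y)\le2\rho n+2 .$$
By Eq. (3.1) and the triangle inequality, at most one reduced word of length at most 2 satisfies this inequality. So either $x$ or $y$ must receive one specified letter. This has probability at most $\theta/(2N)$.

*Drift.* Conditioning on the first step gives
$$\Phi(x,y)=\theta/2+\mathbf E\big[e^{-\beta(D_1-D_0)}\Phi(X_1,Y_1);\ \text{neither is relabelled}\big].$$
Suppose that $(x,y)$ is critical and $x$ is not exceptional. Then $A\Phi(x,y)\le1$ by Lemma 4.2. The letter received by $x$ is uniform, so
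$$\mathbf E\big[e^{-\beta(D_1-D_0)}\Phi(X_1,Y_1);\ \text{both receive the same letter}\big]\le\tfrac\theta2A\Phi(x,y)\le\theta/2 .$$

Hence $e^{-\beta D_t}\Phi(X_t,Y_t)$, set to zero at the first mismatch, is a supermartingale for as long as $X_t$ is not exceptional and $D_t\in[\rho n,2\rho n]$. Start it at a distance in $(2\rho n-4,2\rho n]$. By optional stopping and the bounds on $\Phi$, the chance that the distance falls below $\rho n$ before any of the other stopping events is at most $9e^{-\beta\rho n}$.

*Conclusion.* Suppose that the chains meet by time $T$, that $D_0>2\rho n$, that $X$ is never exceptional, and that no mismatched step ends within distance $2\rho n$. Consider the last entry to the interval before the distance first falls below $\rho n$. It occurs at an active step, lands in $(2\rho n-4,2\rho n]$, and begins a crossing of the kind just considered.

The expected number of active steps is at most $2\theta T$. Using Eq. (3.2), the probability of meeting by time $T$ is therefore at most
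$$2^{-n}V+(1+\theta T)\,5\eta^{-2}e^{-\gamma n/4}+\frac{\theta T}{2N}+18\,\theta Te^{-\beta\rho n}.$$
This is at most $e^{-cn}$ when $\theta T\le e^{cn}$, for a small $c>0$ depending only on $\rho$. □

## 5 Coalescence of sandwiching processes

We now prove Theorem 3.4(c). A sandwich may adapt its coupling to the current bounds, so the argument of §4 does not apply. We use instead its obligation to accommodate every intermediate state.

Put $X_t=F_t(X_{t-1})$. By Eq. (2.1) this is a stationary chain lying between the bounds. Write $W_t=\#U_t-\#L_t$. In discussing a single step we condition on the past, omit the time index, and use primes for new values. We have
$$W'\ge\#F(U)-\#F(L). \tag{5.1}$$
Thus $W$ can decrease only on the event $R$ that $L$ or $U$ refreshes, and then by at most 2. Note that $\mathbf P[R]\le\theta\delta$.

Call a cell *special* for a pair $(y,z)$ if its contents are $y_b=1$ and $z_b=123$. Let $a(y,z)$ be the proportion of special cells, and write $a=a(L,U)$. Define exceptional patterns using the function $a(\cdot,\cdot)$ and $\eta=\rho^2/128$.

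Suppose that $X$ is not exceptional and $\rho n\le W\le2\rho n$. Then $L$ and $S\setminus U$ each contain more than $n/4$ sites, so $\Pi a(L,U)\ge\rho^2/64$. Consequently
$$Aa(L,U)\ge\rho^2/128. \tag{5.2}$$

All patterns between $L$ and $U$ are within $2\rho n$ of the rigid pattern $X$. If two of them are mismatched, their images are more than $n/24-4\rho n-2>2\rho n$ apart. Therefore
$$\text{any mismatch within the sandwich forces }W'>W. \tag{5.3}$$

We claim that
$$\mathbf P[W'>W]\ge\theta(a/250-2\delta). \tag{5.4}$$
For $j=2,3$, form $L^{(j)}$ from $L$ by adding site $j$ in every special cell. In each special cell $b$, the four patterns $L,L^{(2)},L^{(3)},U$ have the four contents in $\mathcal D$. By Lemma 3.1 and Eq. (4.2), their images under $g_b$ violate the order of $\mathcal D$ with probability at least $\varepsilon/30$. A violation needs a cell move in $b$ by one of these four patterns, so at most four cells are violated at once. Hence some cell is violated with probability at least $ar\varepsilon/120\ge\theta a/250$.

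Discard the event, of probability at most $2\theta\delta$, that one of the four patterns refreshes. If a cell is violated and one of the four is relabelled, Eq. (5.3) applies. If none is relabelled, then $F(L)\not\subseteq F(L^{(j)})$ or $F(L^{(j)})\not\subseteq F(U)$ for some $j$. Thus $L'\subsetneq F(L)$ or $U'\supsetneq F(U)$, and again $W'>W$. This proves Eq. (5.4).

Now put $\kappa=1/250$ and $M=e^{-W}(1-\kappa a)$. Let $\tilde a=a(\sigma L,\sigma U)$ if $X$ is relabelled by $\sigma$, and let $\tilde a=a$ otherwise. Then
$$e^WM'\le1-\kappa\tilde a-\tfrac12[W'>W]+9[R]+\tfrac2r[L\text{ or }U\text{ makes a cell move}]. \tag{5.5}$$
To check this, consider three cases.

- On $R$, the left side is at most $e^2$.
- If $W'>W$, the left side is at most $1/e$.
- In the remaining case $W'=W$, and so $L'=F(L)$ and $U'=F(U)$. By Eq. (5.3), either $L$, $X$ and $U$ all receive the same letter, or none is relabelled. In the first event $a'=\tilde a$. In the second, $a$ changes only through cell moves, and by at most $2/r$.

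We have $\mathbf E\tilde a=a+\frac\theta2(Aa(L,U)-a)$. Take expectations in Eq. (5.5) and use Eqs. (5.2) and (5.4). The terms in $\theta a$ cancel, leaving
$$e^W(\mathbf EM'-M)\le\theta\Big(-\frac{\kappa\rho^2}{256}+10\delta+\frac2r\Big)\le0,$$
since $\delta=\rho^3$.

So $M$ is a supermartingale while $X$ is not exceptional and $W\in[\rho n,2\rho n]$. Each entry to this interval from above needs the event $R$, and lands above $2\rho n-2$. By optional stopping, the chance that $W$ then leaves the interval downwards, before $X$ becomes exceptional, is at most $2e^{2-\rho n}$.

Finally, $W_0\ge n/3$ unless $X_0$ is exceptional. By Eq. (3.2), the probability of coalescence by time $T$ is at most
$$(1+\theta T)\,5\eta^{-2}e^{-\gamma n/4}+2\theta Te^{2-\rho n}.$$
Decreasing $c$ if necessary completes the proof of Theorem 3.4. □

## 6 Perfect simulation without realizability

Fill's algorithm [12] needs only stochastic monotonicity when the chain is reversible, and runs in $O(n\log n)$ expected steps on the chain of §3. So Theorem 3.4 separates it exponentially from CFTP based on any one-step update function. In this section we examine the roles of the maximal state and of reversibility.

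### 6.1 Reversible chains for locally stable point processes

Point process chains usually have no maximal state. For earlier extensions of Fill's algorithm see [14, 21, 23]. The following variant replaces the maximal state by a Poisson pattern and a weighted acceptance step. It rests on the monotone likelihood ratio idea of [7, 12]. Wilson [24] used Poisson proposals in a different way to dispense with a dominating process.

Let $\Omega$ now be the space of finite subsets of a standard Borel space with finite diffuse measure $\lambda$. Let $\pi$ have density $f>0$ with respect to the Poisson process of intensity $\lambda$. Assume local stability, $f(x\cup\{\xi\})\le Kf(x)$, and let $\nu$ be the Poisson law of intensity $K\lambda$. Then
$$\pi(dx)=w(x)\,\nu(dx)/Z,\qquad w(x)=f(x)/K^{\#x},$$
for a constant $Z$, and $w$ is decreasing. On a finite set of sites, take $f$ to be the mass function and let $\nu$ occupy the sites independently with odds $K$.

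Let $P$ be $\pi$-reversible and stochastically monotone. We assume that its pair couplings can be simulated in conditional form. That is, for $y\subseteq x$ we can draw from a kernel $Q(y,x,x';\cdot)$, concentrated on subsets of $x'$, such that
$$\int P(x,dx')\,Q(y,x,x';\cdot)=P(y,\cdot).$$
No consistency between different pairs is required.

```
MHtrial(t):
    draw X(0) from ν
    for s = 1 ... t
        draw X(s) from P(X(s-1), ·)
    Y(t) ← ∅
    for s = t ... 1
        draw Y(s-1) from Q(Y(s), X(s), X(s-1); ·)
    with probability w(X(0))/w(Y(0)) return X(t), else fail
```

**Theorem 6.1 (Perfect simulation from a Poisson start):** *Under these assumptions, suppose that*
$$\tau=\min\{t\ge1:\|\nu P^t-P^t(\emptyset,\cdot)\|_{TV}\le1/4\}$$
*is finite. Run independent trials with $t=1,2,4,\ldots$ until one succeeds. The output has law $\pi$ and is independent of the number of trials. The expected number of draws from each of $P$ and $Q$ is less than $36\tau$. The algorithm does not need to know $\tau$.*

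**Proof:** Since $Y(0)\subseteq X(0)$, the acceptance probability is at most 1. Absorbing the factor $w(X(0))$ into the initial law gives
$$\mathbf P[\text{success},\ X(t)\in B]=\mathbf E_\pi\big[Z/w(Y(0));\ X(t)\in B\big],$$
where on the right $X$ is stationary.

By reversibility, given $X(t)=x$ the reversed path is then a $P$-chain from $x$. By the defining property of $Q$, the sequence $Y(t),\ldots,Y(0)$ is a $P$-chain from $\emptyset$, whatever the value of $x$. With $g=Z/w=d\nu/d\pi$, the right side is therefore $\pi(B)\,P^tg(\emptyset)$. This proves exactness and independence.

By reversibility $\nu P^t$ has $\pi$-density $h_1=P^tg$. Since $\pi(\{\emptyset\})>0$, the law $P^t(\emptyset,\cdot)$ also has a $\pi$-density $h_0$. As in [1], the success probability of a trial of length $2t$ satisfies
$$P^{2t}g(\emptyset)=\int h_0h_1\,d\pi\ge\Big(\int\min(h_0,h_1)\,d\pi\Big)^2\ge\frac9{16}\qquad(t\ge\tau).$$
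Let $t_0<4\tau$ be the least power of 2 which is at least $2\tau$. The expected total length of the trials is at most $t_0+t_0\sum_{j\ge0}(7/8)^j=9t_0$. □

### 6.2 Chains which are not reversible

Let $k$ be even. Let $\mathcal X$ have five levels $-2,\ldots,2$, of sizes $1,k,k,k,1$, each state lying below all states of higher levels. Let $\mathcal K$ be the class of strictly positive, stochastically monotone kernels on $\mathcal X$ such that $P^2(x,\cdot)\ge\psi/5$ for all $x$, for some probability measure $\psi$. Both the height of the order and the mixing time are thus bounded by absolute constants.

Consider algorithms which know $\mathcal X$ and learn about $P$ by reading whole rows $P(x,\cdot)$. From two rows they can compute any pair coupling. On the reversible members of $\mathcal K$, Fill's algorithm reads $O(1)$ rows in expectation.

**Theorem 6.2:** *Suppose that such an algorithm halts almost surely with an exact equilibrium sample for every $P\in\mathcal K$. Then for some $P\in\mathcal K$ it reads at least $k/4$ rows in expectation.*

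**Proof:** We adapt the indistinguishability argument used for unknown chains [3]. Let $\mu_l$ be uniform on level $l$. Define $P$ by giving the five levels the rows
$$\mu_{-1},\qquad\tfrac12(\mu_{-1}+\mu_0),\qquad\mu_0,\qquad\tfrac12(\mu_0+\mu_1),\qquad\mu_1 .$$

Now let $R$ be any set containing exactly half of each of the three middle levels. Let $\mu'_l$ be uniform on its part of level $l$, and put $\phi_\pm=\frac12(\mu'_0+\mu'_{\pm1})$. Each $\mu_l$ is the average of $\mu'_l$ and another law on level $l$, so
$$\mu_{-1}\preceq\phi_-\preceq\mu_0\preceq\phi_+\preceq\mu_1. \tag{6.1}$$

Obtain $P^R$ from $P$ by giving the states of $R$ on levels $-1,0,1$ the rows $\phi_-$, $\frac12(\phi_-+\phi_+)$, $\phi_+$ respectively. By Eq. (6.1), each old or new row is dominated by each old or new row of the next level. So $P$ and $P^R$ are stochastically monotone.

Under $P^R$ the set $R$ is closed, and is entered from outside with probability $1/2$ at each step. Moreover $P^2(x,\cdot)\ge\mu_0/2$ and $(P^R)^2(x,\cdot)\ge\mu_0'/4$.

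Put $m=3k+2$ and $\varepsilon=1/(10m2^m)$. Modify all these kernels so that with probability $\varepsilon$ they jump to a uniformly chosen state. They then belong to $\mathcal K$. Balancing the equilibrium flows into and out of $R$ shows that the modified $P^R$ has equilibrium mass at most $4\varepsilon$ outside $R$.

Suppose that, on the modified $P$, the algorithm reads fewer than $k/2$ rows with probability at least $1/2$. Then there are a set $B$ of fewer than $k/2$ states and a state $z$ such that, with probability at least $1/(2m2^m)=5\varepsilon$, it reads exactly the rows in $B$ and returns $z$. Choose $R$ to avoid $B\cup\{z\}$. The same runs occur with the same probability on the modified $P^R$, where $z$ has equilibrium mass at most $4\varepsilon$. This contradicts exactness. □

## 7 Discussion

The obstacle noticed in [18] is therefore more than a matter of implementation. For single births and deaths on $n$ sites it can be removed by slowing the chain, by a factor which is $n^{1-o(1)}$ in the worst case. For general reversible chains it can make one-step CFTP exponentially slow, although time reversal still gives an efficient perfect sampler. Without reversibility there may be no efficient perfect sampler based on transition probabilities alone.

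These conclusions are consistent with recent positive results which use more information. The general reduction from mixing to perfect sampling in [15] depends on the smallest equilibrium probability, which is exponentially small in $k$ in Theorem 6.2. The sampler of [11] relies only on couplings of pairs, but exploits the structure of a Gibbs distribution on a graph of bounded degree.

Theorem 3.4 has several limitations. It concerns a chain and not its equilibrium, which is trivial to sample directly. It does not cover update functions designed for a large power $P^t$. Its constants are very small, and it uses moves which permute all the sites. It would be interesting to know whether exponential failure can occur when every move changes a bounded number of sites. Lemma 3.1 shows that single shifts already prevent the remedy of Proposition 2.1, but we have no lower bound on coalescence times in that case.

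## References

[1] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. Appl. Math.*, 8:69–97, 1987.

[2] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures and Algorithms*, 5:271–284, 1994.

[3] S. Asmussen, P.W. Glynn, and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.*, 2:130–157, 1992.

[4] A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. In *Proc. 28th IEEE Symposium on Foundations of Computer Science*, pages 286–294, 1987.

[5] K. Burdzy and W.S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Prob.*, 10:362–409, 2000.

[6] P. Dai Pra, P.-Y. Louis, and I. Minelli. Realizable monotonicity for continuous-time Markov processes. *Stoch. Proc. Appl.*, 120:959–982, 2010.

[7] P. Diaconis and J.A. Fill. Strong stationary times via a new form of duality. *Ann. Prob.*, 18:1483–1522, 1990.

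[8] T. Ding, H. Liu, Y. Yin, and C. Zhou. Tight bounds for sampling q-colorings via coupling from the past. arXiv:2511.04982, 2025.

[9] R.P. Dobrow and J.A. Fill. Speeding up the FMMR perfect sampling algorithm: a case study revisited. *Random Structures and Algorithms*, 23:434–452, 2003.

[10] P. Erdős. Some remarks on the theory of graphs. *Bull. Amer. Math. Soc.*, 53:292–294, 1947.

[11] Exact local sampling from coupling independence. Preprint, arXiv:2612.31093, 2026.

[12] J.A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Prob.*, 8:131–162, 1998.

[13] J.A. Fill and M. Machida. Stochastic monotonicity and realizable monotonicity. *Ann. Prob.*, 29:938–978, 2001.

[14] J.A. Fill, M. Machida, D.J. Murdoch, and J.S. Rosenthal. Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures and Algorithms*, 17:290–316, 2000.

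[15] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

[16] T. Gobron and E. Saada. Couplings, attractiveness and hydrodynamics for conservative particle systems. *Ann. Inst. H. Poincaré Probab. Statist.*, 46:1132–1177, 2010.

[17] G.R. Grimmett and M. Holmes. Non-coupling from the past. arXiv:1907.05605, 2019.

[18] W.S. Kendall and J. Møller. Perfect Metropolis-Hastings simulation of locally stable point processes. Preprint, January 2000. Published as: Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. Appl. Prob.*, 32:844–865, 2000.

[19] V.S.A. Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum-Sinclair chain. *Random Structures and Algorithms*, 18:1–17, 2001.

[20] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 288:679–681, 1979.

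[21] J. Møller and K. Schladitz. Extensions of Fill's algorithm for perfect simulation. *J. Roy. Statist. Soc.*, B 61:955–969, 1999.

[22] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[23] E. Thönnes. Perfect simulation of some point processes for the impatient user. *Adv. Appl. Prob.*, 31:69–87, 1999.

[24] D.B. Wilson. How to couple from the past using a read-once source of randomness. *Random Structures and Algorithms*, 16:85–113, 2000.
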